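\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\FI}{\mathcal I}
\newcommand{\FIR}{\mathcal R}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Conformal Invariance and Rigidity of Latent Diffusability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
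\maketitle

\begin{abstract}
A common design rule for latent diffusion asks the encoder to be nearly isometric and weakly curved. We study what such geometry can guarantee, calling a law on $\R^d$ diffusible if polynomial-size networks approximate its scores along the whole diffusion trajectory. We prove that conformal encoders preserve diffusability, even when their stretching and curvature are polynomially large. Conversely, if one-way functions exist, every smooth encoder whose Jacobian at a single point is well conditioned but at distance $d^{\Omega(1)}$ from the conformal matrices maps some diffusible law to a non-diffusible one. For linear near-isometries the two results meet: the critical distortion is $d^{-1/2+o(1)}$. If one-way permutations exist, diffusability can be lost at every distortion above this threshold while the Fisher Information (FI) and the Fisher Information Rate (FIR) change by at most $\exp(-d^{\Omega(1)})$ at every noise level. Our main tool is a code of nearly optimal length, with efficiently computable likelihoods, that hides a bit at one noise level and reveals it at a slightly lower one.
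\end{abstract}

\section{Introduction}\label{sec:intro}

Large diffusion models are usually trained on the output of an encoder \citep{rombach}, and their quality depends strongly on which encoder is used. This is the \emph{diffusability} problem \citep{skorokhodov,zhong}. A natural response is to make the encoder respect the geometry of the data \citep{lee}. Gu et al.~\citep{gu} gave this idea a quantitative form. They describe a representation by its Fisher Information (FI) and Fisher Information Rate (FIR), and they bound the change in these quantities through the metric distortion and curvature of the encoder. As they point out, such population bounds are not theorems about finite score networks.

The underlying question has therefore remained open: \emph{which encoders are guaranteed to turn data that a diffusion model can represent into latents that a diffusion model can represent?} Some efficiently samplable laws are known to have intractable scores \citep{song,montanarivu}. It is also known that masking coordinates can make inference with a good diffusion prior intractable \citep{gupta}. These results do not address encoders close to the identity (see Appendix~\ref{sec:related} for the related literature).

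We show that the relevant geometry is conformal. An encoder may stretch and bend space a great deal if it preserves angles. The tolerance for distorting angles, however, shrinks to zero with the dimension, and we find its exponent.

We make the following contributions:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Conformal Invariance:} M\"obius maps, normalization onto a sphere, and linear maps with logarithmic conformal defect preserve diffusability, with no hardness assumption (\S\ref{sec:invariance}).
\item \textbf{Rigidity:} If one-way functions exist, a polynomial conformal defect at one point suffices to destroy the diffusability of some data. The critical distortion of a linear near-isometry is $d^{-1/2+o(1)}$ (\S\ref{sec:rigidity}).
\item \textbf{Limits of Fisher Diagnostics:} If one-way permutations exist, this failure can be invisible to FI and FIR at all noise levels simultaneously (\S\ref{sec:fisher}).
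\end{enumerate}

\section{Background}\label{sec:background}

\textbf{Scores and Fisher Information.}
Let $X\sim\mu$ take values in the centered ball $B_R\subset\R^d$, and let $Z$ be an independent standard Gaussian vector. We write $\phi_\tau$ for the density of $\sqrt\tau Z$. The law of $Y=X+\sqrt\tau Z$ is $\mu_\tau$, with density $p_\tau$ and score $s_\tau=\nabla\log p_\tau$. Tweedie's formula identifies the optimal denoiser as
\[
D_\tau(y):=\E[X\mid Y=y]=y+\tau s_\tau(y)\in B_R .
\]
Following \citep{gu}, the FI is $\FI(\mu_\tau)=\E\|s_\tau(Y)\|^2\le d/\tau$ and the FIR is $\FIR(\mu_\tau)=-\frac{d}{d\tau}\FI(\mu_\tau)$. The I-MMSE identity \citep{gsv} expresses the mutual information, in nats, as
\begin{equation}\label{eq:immse}
J(\mu,\tau):=I(X;Y)=\frac12\int_\tau^\infty\Big(\frac du-\FI(\mu_u)\Big)\,du,
\qquad 0\le \frac du-\FI(\mu_u)\le\frac{R^2}{u^2}.
\end{equation}

\textbf{Asymptotics and Networks.}
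Laws and encoders are sequences indexed by $d\to\infty$, and statements hold for all large $d$. We write $\poly$ for $d^{O(1)}$ and $\negl$ for $d^{-\omega(1)}$. Every clean law is supported in a ball $B_R$ with $R\le\poly$.

A \emph{network of size $S$} is a Boolean circuit with at most $S$ gates that reads and writes vectors in fixed-point notation with at most $S$ digits per coordinate. Any polynomial-size neural architecture evaluated in polynomial precision is a polynomial-size network in this sense. Our constructions carry out real arithmetic and exponentials to polynomially many digits. Whenever we run one network inside another, its input is drawn from, or weighted by, a law smoothed with Gaussian noise of variance at least $1/\poly$. Rounding then changes the digits it reads with exponentially small probability, and we do not track these errors.

To \emph{clip} a score estimate $\hat s$ means to project $y+\tau\hat s(y)$ onto $B_R$. This never increases its error.

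\textbf{Diffusability.}
Let $e_S(\mu,\tau)$ be the least value of $\E\|\hat s(Y)-s_\tau(Y)\|^2$ over networks $\hat s$ of size $S$. A different network may be used at each noise level.

\begin{definition}[Diffusability and irreducible loss]\label{def:diffusible}
A law $\mu$ is \emph{diffusible} if for every $k$ there is $S\le\poly$ such that
\[
e_S(\mu,\tau)\le d^{-k}\qquad\text{for all }\tau\in[d^{-k},d^k].
\]
It has \emph{irreducible loss at least $L$} if there is $k$ such that, for every $S\le\poly$,
\[
\frac12\int_{d^{-k}}^{d^k}e_S(\mu,\tau)\,d\tau\ge L .
\]
An encoder $E$ \emph{preserves diffusability} if $E_\#\mu$ is diffusible whenever $\mu$ is.
\end{definition}

Diffusability is the hypothesis under which the standard convergence theorems give a polynomial-time sampler \citep{chen,benton}. The integral is the excess score-matching loss with likelihood weighting, measured in nats. A law with irreducible loss at least $1$ is not diffusible. For scale, the network that always outputs zero has loss at most $kd\log d$.

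\textbf{Cryptographic Assumptions.}
One-way functions and permutations are understood to be secure against polynomial-size circuits. Two laws are \emph{indistinguishable} if every such circuit accepts them with probabilities that differ negligibly. We use two classical results.
\begin{itemize}[leftmargin=*,nosep]
\item If one-way functions exist, then for every polynomially bounded $N>n$ there is an efficiently computable \emph{generator} $\Gamma:\{\pm1\}^n\to\{\pm1\}^N$ whose output on a uniform seed is indistinguishable from uniform \citep{hill}.
\item If one-way permutations exist and $n$ is even, then $\Gamma$ can be chosen so that its first $n$ output bits are a bijective function of the seed \citep{blummicali,yao,gl}.
\end{itemize}

\section{Analysis of Diffusability via Conformal Geometry}\label{sec:analysis}

A polynomial change of ambient dimension has no effect on diffusability. Indeed, for a linear isometric embedding $V$, the score of $V_\#\mu$ is $Vs_\tau(V^\top z)-(I-VV^\top)z/\tau$. We therefore consider encoders from $\R^d$ to $\R^d$, and measure their Jacobians as follows.

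\begin{definition}[Conformal defect]
For an invertible matrix $A$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, set
\[
\Delta(A):=\min_{\lambda>0}\sum_{i=1}^d\log^2(\sigma_i/\lambda).
\]
We call $A$ \emph{well conditioned} if all $\sigma_i$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$.
\end{definition}

The defect vanishes exactly on multiples of orthogonal matrices. Up to a constant factor, it is the squared Fisher--Rao distance from the pulled-back latent noise $\mathcal N(0,(A^\top A)^{-1})$ to the isotropic Gaussians. We state the results here and prove them in Appendix~\ref{sec:proofs}.

\subsection{Diffusability under Conformal Encoders}\label{sec:invariance}

Call $\lambda:\R^d\to[1/\poly,\poly]$ an \emph{efficient gain} if it is $\poly$-Lipschitz and polynomial-size networks approximate it to any inverse-polynomial accuracy on balls of polynomial radius.

\begin{theorem}[\textbf{Conformal Invariance}]\label{thm:invariance}
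Let $A$ be well conditioned with $\Delta(A)=O(\log d)$, let $\lambda$ be an efficient gain, and let $\|x_0\|,\|z_0\|\le\poly$. Then the encoder
\[
E(x)=z_0+\lambda(x)\,A(x-x_0)
\]
preserves diffusability.
\end{theorem}

By Liouville's theorem, every smooth conformal map of a domain in $\R^d$, $d\ge3$, has this form with $A$ orthogonal and $\lambda(x)$ equal to $c$ or to $c\|x-x_0\|^{-2}$. Theorem~\ref{thm:invariance} thus covers all conformal encoders with polynomially bounded parameters whose pole stays at distance $1/\poly$ from the data. For inversions, one truncates $\lambda$ away from the support.

\subsection{Rigidity and the Critical Distortion}\label{sec:rigidity}

The converse needs a defect at only one point, and it applies to every encoder that has one.

\begin{theorem}[\textbf{Rigidity}]\label{thm:rigidity}
Assume that one-way functions exist, and fix $\gamma\in(0,1/2)$. Let $E$ be $C^2$ on a ball of radius $1/\poly$ around $x_0$, with $\|x_0\|$, $\|E(x_0)\|$ and $\sup\|D^2E\|_{\rm op}$ at most $\poly$. Suppose that $A=DE(x_0)$ is well conditioned and
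\[
\Delta(A)\ge d^{2\gamma}.
\]
Then there is a diffusible law $\mu$ on this ball such that $E_\#\mu$ has irreducible loss at least $\Delta(A)\,d^{-\gamma}$.
\end{theorem}

The stability theory of \citep{gu} uses the near-isometry condition $\|A^\top A-I\|_{\rm op}\le\delta$. For this condition the two theorems give matching exponents.

\begin{corollary}[Critical distortion]\label{cor:threshold}
Let $0<\delta\le1/2$.
\begin{itemize}[leftmargin=*,nosep]
\item If $\delta=O(\sqrt{\log d/d})$, every linear encoder with $\|A^\top A-I\|_{\rm op}\le\delta$ preserves diffusability.
\item If $\delta\ge d^{-1/2+\gamma}$ for a constant $\gamma>0$ and one-way functions exist, some diagonal encoder with $\|A^\top A-I\|_{\rm op}\le\delta$ does not.
\end{itemize}
\end{corollary}

The second statement can also be read backwards. The encoder $A^{-1}$ turns non-diffusible data into diffusible latents. Rescaling coordinates by factors $1\pm d^{-0.49}$ can therefore make latent diffusion superpolynomially more efficient than diffusion in data space.

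The construction also shows that linear inverse problems with a diffusion prior can be intractable at condition number $1+d^{-1/2+\gamma}$.

\begin{corollary}[Well-conditioned inverse problems]\label{cor:inverse}
Assume that one-way functions exist, and let $A$ be well conditioned with $\Delta(A)\ge d^{\Omega(1)}$. There are a diffusible prior $\mu$ and a noise variance $\tau=\Theta(1)$ such that no randomized polynomial-size network samples the posterior of $X\sim\mu$ given $AX+\sqrt\tau Z$ with average total variation error at most $0.99$.
\end{corollary}

\subsection{Fisher Information and Fisher Information Rate}\label{sec:fisher}

One might still hope to detect the failure by comparing the FI and FIR curves of the data and the latents. This is impossible in general, even if the population curves are known to any inverse-polynomial accuracy.

\begin{theorem}[\textbf{Failure with Matching Fisher Curves}]\label{thm:fisher}
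Assume that one-way permutations exist. Fix $\gamma\in(0,1/2)$, and let $d^{-1/2+\gamma}\le\delta\le1/2$. There are a diffusible law $\mu$ on $[-2,2]^d$ and a diagonal matrix $A$, with $\det A=1$ and $\|A^\top A-I\|_{\rm op}\le\delta$, such that $\nu=A_\#\mu$ has irreducible loss at least $\delta^2d^{1-\gamma}$. Nevertheless, for a constant $c>0$ and every $\tau>0$,
\[
\tau\,\big|\FI(\mu_\tau)-\FI(\nu_\tau)\big|
+\tau^2\,\big|\FIR(\mu_\tau)-\FIR(\nu_\tau)\big|
+\Big|1-\frac{\FIR(\mu_\tau)}{\FIR(\nu_\tau)}\Big|
\le\exp(-d^c).
\]
\end{theorem}

The last term on the left is the FIR deviation of \citep{gu}. Three of the four geometric penalties identified there vanish in this example, since there is no compression, the encoder is linear, and the ambient support is flat. The fourth is $\delta$, which may tend to zero. For constant $\delta$, the irreducible loss is within a factor $O(d^\gamma\log d)$ of the loss of the zero network.

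\subsection{Noise Locks}\label{sec:locks}

The lower bounds rest on the following unconditional result.

\begin{theorem}[\textbf{Noise Locks}]\label{thm:lock}
For every $\gamma>0$ there is $C\ge1$ with the following property. For all $w\in(0,1/2]$ and integers $n\ge2$, there are a length
\[
m\le Cn^Cw^{-2-\gamma}
\]
and laws $P_{+1},P_{-1}$ on $\{\pm1\}^m$ such that, for a uniform bit $b\in\{\pm1\}$ and $X\sim P_b$,
\[
\E\big(\E[b\mid X+Z]\big)^2\le2^{-n},
\qquad
\E\big(\E[b\mid e^wX+Z]\big)^2\ge1-2^{-n}.
\]
Each $P_b$ is sampled by a circuit of size $O(m)$. For nonnegative functions $f_i$, the sum $\sum_xP_b(x)\prod_if_i(x_i)$ is computable with $O(m)$ additions and multiplications of nonnegative numbers. The implied constants depend only on $\gamma$.
\end{theorem}

The exponent $2$ is optimal. A decoder that succeeds on $X+e^{-w}Z$ fails on $X+Z$, and these two noises are at total variation distance $O(w\sqrt m)$.

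\textbf{Interpretation of the Construction.}
Following an idea of Gupta et al.~\citep{gupta}, we store a seed $a$ and a function of it, here $\Gamma(a)$, so that they emerge from the noise at different levels. Locks allow the two levels to be extremely close.
\begin{itemize}[leftmargin=*,nosep]
\item \emph{In data space,} the seed emerges first. By the time $\Gamma(a)$ affects the score, a network can read $a$ and compute $\Gamma(a)$.
\item \emph{In latent space,} a slight distortion has reversed the order. The score now depends on the structure of $\Gamma(a)$ while the seed is hidden, and no efficient network can detect that structure.
\end{itemize}
FI and FIR record how much information appears at each noise level. They do not record whether the part that appears first determines the rest efficiently.

\section{Examples}\label{sec:examples}

\textbf{Spherical Latents.}
The encoder $E(x)=\sqrt d\,x/\|x\|$ is not injective, so it has no bi-Lipschitz bound. By Theorem~\ref{thm:invariance}, it preserves the diffusability of all data at distance $1/\poly$ from the origin.

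\textbf{Pointwise Activations.}
Let $E$ apply a fixed function $\psi$ to each coordinate. Suppose that $\psi$ is $C^2$ near two points at which its derivatives are positive and different. Placing half of the coordinates of $x_0$ at each point gives $\Delta(DE(x_0))=\Theta(d)$. For any $\gamma>0$, Theorem~\ref{thm:rigidity} then produces diffusible data whose latents have irreducible loss $d^{1-\gamma}$. This applies to sigmoid, tanh and GELU, and to Leaky ReLU with any fixed positive slope other than $1$.

\textbf{Channelwise Scaling.}
Multiplying a fixed fraction of the coordinates by $1.01$ also gives $\Delta=\Theta(d)$, with the same conclusion. Multiplying all coordinates by one efficient gain is always harmless.

\section{Conclusions}\label{sec:conclusions}

Conformal encoders preserve diffusability, and under a standard assumption every smooth, well-conditioned encoder that preserves it has conformal defect below every power of $d$. Near-isometry and small curvature are therefore neither necessary nor sufficient, unless the distortion is as small as $d^{-1/2+o(1)}$. Agreement of FI and FIR is not sufficient either.

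Our lower bounds are worst-case over the data. They are compatible with the empirical value of FI and FIR reported in \citep{gu}, and they show that an explanation of that value must use a property of natural data beyond diffusability itself. We leave open the linear encoders with defect between $\log d$ and $d^{o(1)}$, and the general nonlinear encoders whose defect is small everywhere but not zero.

\newpage
\appendix
\section*{Appendix}
Appendix~\ref{sec:related} discusses earlier work and the origin of the ideas we use. Appendices~\ref{sec:dens}--\ref{sec:proofinv} prove conformal invariance, Appendix~\ref{sec:prooflock} constructs the locks, and Appendices~\ref{sec:sources}--\ref{sec:prooffisher} prove the lower bounds.

\section{Related Works}\label{sec:related}

Skorokhodov et al.~\citep{skorokhodov} introduced the term diffusability, and \citep{zhong,chenzhou} examine which properties of visual latent spaces affect generation. Our starting point is \citep{gu}. Its theorems concern FI and FIR, and none of them is contradicted here.

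The closest hardness result is that of Gupta et al.~\citep{gupta}. They build a prior with efficiently computable scores in which a string and its image under a one-way function are visible at well-separated noise scales. Posterior sampling becomes intractable when the coordinates holding the string are masked. We borrow this ordering of a seed and its image. What we add is that masking can be replaced by any well-conditioned map with polynomial conformal defect, that the resulting exponent is optimal, and that the Fisher curves can be kept fixed.

Song~\citep{song} and Chewi et al.~\citep{chewi} derive hardness of score estimation from computational indistinguishability. Montanari and Vu~\citep{montanarivu} show that information-computation gaps obstruct diffusion sampling of laws that are easy to sample. Lemma~\ref{lem:hard} is an argument of this kind. A separation in sample complexity between learning a law and learning its score appears in \citep{easier}.

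On the algorithmic side, Bruna and Han~\citep{bruna} solve linear inverse problems with a denoising oracle under a condition that involves both the measurement and the prior. Moitra et al.~\citep{moitra} study linear and low-rank quadratic tilts. The ratio of path densities in Lemma~\ref{lem:weighted} is the likelihood estimator of Sohl-Dickstein et al.~\citep{sohl}, and a different reduction from scores to densities is given in \citep{chewi}.

A noise lock is a one-bit wiretap code \citep{wyner} whose likelihood remains tractable inside the transition window. Its tree structure is that of a single bit channel of a polar code \citep{arikan,mahdavifar}. The use of large random kernels to approach the exponent $2$ comes from \citep{fazeli,gry,wang}. We need one bit channel that separates two nearby noise levels, and we prove its existence directly. The last amplification step is the method of Sahai and Vadhan~\citep{sahai}, in the form for triangular discrimination due to Berman et al.~\citep{bdrv}.

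\section{Supplementary Derivations and Proofs}\label{sec:proofs}

Polynomial bounds below are uniform over noise variances in any fixed range $[d^{-k},d^k]$. Rotations, polynomially bounded translations, and dilations by factors in $[1/\poly,\poly]$ can be absorbed into a network. They preserve diffusability and, up to negligible error, irreducible loss. The reason is that a dilation by $\rho$ multiplies $\tau$ by $\rho^2$ and squared score errors by $\rho^{-2}$.

\subsection{From Densities to Scores}\label{sec:dens}

\begin{lemma}\label{lem:dens}
Suppose that, for all $\tau\in[1/\poly,\poly]$ and $\eta\ge1/\poly$, some polynomial-size network $q\ge0$ satisfies $\|q-p_\tau\|_{L^1}\le\eta$. Then $\mu$ is diffusible.
\end{lemma}

\begin{proof}
We drop the subscript $\tau$. Put $h=\sqrt\eta$ and $v_i(y)=(q(y+he_i)-q(y))/h$. Since $\|\partial_i^2p\|_{L^1}\le\|\partial_i^2\phi_\tau\|_{L^1}\le2/\tau$, Taylor's formula gives
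\[
\int\|v-\nabla p\|\le d\,(2\eta/h+h/\tau).
\]
Let $\hat D(y)$ be the projection of $y+\tau v(y)/q(y)$ onto $B_R$, with $\hat D=0$ where $q=0$. Because $D\in B_R$ and $\tau\|s(y)\|\le R+\|y\|$,
\[
p\,\|\hat D-D\|\le2R\,|p-q|+\tau\|v-qs\|
\le(3R+\|y\|)\,|p-q|+\tau\|v-\nabla p\|.
\]
The region $\|y\|>R+d\sqrt\tau$ has negligible probability, and $\|\hat D-D\|\le2R$ everywhere. Hence
\[
\E\|\hat D(Y)-D(Y)\|^2\le2R\big[(4R+d\sqrt\tau)\eta+d(2\tau+1)\sqrt\eta\,\big]+\negl .
\]
Take $\hat s(y)=(\hat D(y)-y)/\tau$ and choose $\eta$ small enough.
\end{proof}

\subsection{From Scores to Weighted Densities}

A score network is reliable only on typical inputs. The next lemma converts it into an estimate in $L^1(dy)$, a guarantee that survives sums and affine changes of variables.

\begin{lemma}\label{lem:weighted}
Let $\mu$ be diffusible, let $\tau,\tau'\in[1/\poly,\poly]$, and let $g:\R^d\times\R^d\to[0,1]$ be a polynomial-size network. For every $\eta\ge1/\poly$, some nonnegative polynomial-size network is within $\eta$ in $L^1(dy)$ of
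\[
F(y)=\int g(x,y)\,\phi_\tau(y-x)\,p_{\tau'}(x)\,dx .
\]
\end{lemma}

\begin{proof}
Let $\xi_t=tX+W_t$ for a Brownian motion $W$, so that $Y_t=\xi_t/t$ has law $\mu_{1/t}$. We use the standard description of this process \citep{elalaoui}. It is Markov and solves $d\xi_t=m_t\,dt+dW'_t$, where $W'$ is a Brownian motion and $m_t=D_{1/t}(Y_t)$ is a martingale in $B_R$. Given $\xi_t$, its past is a Brownian bridge.

Put $T=1/\tau'$, $t_*=1/(\tau+\tau')$ and $p=p_{\tau+\tau'}$. The pair $(Y_T,Y_{t_*})$ has density $p_{\tau'}(x)\phi_\tau(y-x)$. Therefore
\[
F(y)=p(y)\,\bar g(y),\qquad \bar g(y):=\E[g(Y_T,y)\mid Y_{t_*}=y].
\]

\textbf{Step 1: A discrete model.}
Take a grid $0=t_0<\dots<t_L=T$ that contains $t_*$ and has steps between $1/\poly$ and $h$. Let $\hat m_l$ be a clipped network approximation of $m_{t_l}$, with $\hat m_0=\E X$. Let $P$ be the law of $\xi$ on the grid, and let $\hat P$ be the law of the Euler chain with drifts $\hat m_l$. Girsanov's theorem and the orthogonality of martingale increments give
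\[
\mathrm{KL}(P\|\hat P)\le\frac12\sum_l\int_{t_l}^{t_{l+1}}\E\|m_t-\hat m_l\|^2dt
\le\frac12\Big(hR^2+T\max_l\E\|m_{t_l}-\hat m_l\|^2\Big).
\]
By diffusability and Pinsker's inequality, we can ensure $\|P-\hat P\|_{L^1}\le\eta/4$ at polynomial cost.

\textbf{Step 2: Estimating $p$.}
Given $y$, draw the grid values $\omega$ before time $t_*$ from the bridge density $\beta(\omega\mid y)$. Under $P$, the pair $(\omega,Y_{t_*})$ has density $p(y)\beta(\omega\mid y)$. Under $\hat P$, its density $\hat P(\omega,y)$ is an explicit product of Gaussian factors. Thus $\hat p=\hat P(\omega,y)/\beta(\omega\mid y)$ is efficiently computable, and
\[
\int\E|\hat p-p(y)|\,dy=\iint\big|\hat P(\omega,y)-p(y)\beta(\omega\mid y)\big|\,d\omega\,dy\le\eta/4 .
\]
We cap $\hat p$ at the upper bound $(2\pi\tau)^{-d/2}$ for $p$, which only reduces the error.

\textbf{Step 3: Estimating $\bar g$.}
Run $\lceil16/\eta^2\rceil$ independent copies of the Euler chain from $Y_{t_*}=y$, and let $\hat g$ be the average of $g(Y_T,y)$. The conditional laws of the future satisfy
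\[
\int p(y)\,\|P(\cdot\mid y)-\hat P(\cdot\mid y)\|_{L^1}\,dy\le2\|P-\hat P\|_{L^1}\le\eta/2 .
\]
The Monte Carlo error is at most $\eta/4$, so $\int p\,\E|\hat g-\bar g|\le3\eta/4$.

Since $|\hat p\hat g-F|\le|\hat p-p|+p|\hat g-\bar g|$, the expected $L^1$ error of $\hat p\hat g$ is at most $\eta$. The Gaussian variables that drive the procedure do not depend on $y$, so we may fix them to values that achieve this bound. Finally, we output $0$ outside a ball of polynomial radius, where $F$ has negligible mass.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:invariance} (Conformal Invariance)}\label{sec:proofinv}

Fix $\tau$ and $\eta$. By Lemma~\ref{lem:dens}, it suffices to approximate the density of $E(X)+\sqrt\tau Z$ within $3\eta$ in $L^1$. After moving a constant from $A$ into the gain and enlarging $\kappa$, we may assume $\Delta(A)=\sum_i\log^2\sigma_i$.

\textbf{Step 1: Reduction to affine pieces.}
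Let $\tilde X=X+\epsilon Z'$, with $Z'$ an independent standard Gaussian vector. Let $\tilde\lambda$ be a network that is within $\epsilon$ of $\lambda$ on $B_{R+d}$ and takes polynomially many values $\lambda_1,\dots,\lambda_K\in[1/\poly,\poly]$. Put $\tilde E(x)=z_0+\tilde\lambda(x)A(x-x_0)$.

When $\|Z'\|\le d$, we have $\|E(X)-\tilde E(\tilde X)\|\le\epsilon\cdot\poly$, with a polynomial that does not depend on $\epsilon$. Shifting $\phi_\tau$ by $v$ changes it by at most $\|v\|/\sqrt\tau$ in $L^1$. So for a small enough $\epsilon=1/\poly$, the target density is within $\eta$ of the density of $\tilde E(\tilde X)+\sqrt\tau Z$. At a point $z$, the latter equals
\begin{equation}\label{eq:pieces}
\sum_{j=1}^K\frac{F_j\big(x_0+(\lambda_jA)^{-1}(z-z_0)\big)}{|\det(\lambda_jA)|},
\qquad
F_j(y)=\int\mathbf 1\{\tilde\lambda(x)=\lambda_j\}\,\psi_j(y-x)\,p_{\epsilon^2}(x)\,dx .
\end{equation}
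Here $\psi_j$ is the density of $\mathcal N(0,\tau_j(A^\top A)^{-1})$, and $\tau_j=\tau/\lambda_j^2$.

\textbf{Step 2: Comparison with isotropic noise.}
Let $\omega_j=\psi_j/\phi_{\tau_j}$, $r_i=\sigma_i^{-2}$ and $\alpha=1/(2\kappa^2)$. A Gaussian integral gives
\[
\int\omega_j^\alpha\,\psi_j=\prod_{i=1}^d r_i^{-\alpha/2}\big(1-\alpha(r_i-1)\big)^{-1/2}\le e^{C_\kappa\Delta(A)}\le\poly .
\]
The first inequality holds because the logarithm of each factor is smooth on $[\kappa^{-2},\kappa^2]$ and vanishes to second order at $r_i=1$. By Markov's inequality, $\int_{\{\omega_j>\Lambda\}}\psi_j\le\eta$ for some $\Lambda\le\poly$. Replacing every $\psi_j$ by $\min(\omega_j,\Lambda)\phi_{\tau_j}$ therefore changes \eqref{eq:pieces} by at most $\eta$ in $L^1$.

\textbf{Step 3: Evaluation.}
After this replacement, $F_j/\Lambda$ has the form in Lemma~\ref{lem:weighted}, with
\[
g(x,y)=\mathbf 1\{\tilde\lambda(x)=\lambda_j\}\,\min\big(\omega_j(y-x)/\Lambda,\,1\big).
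\]
Approximate it within $\eta/(K\Lambda)$. The changes of variables in \eqref{eq:pieces} preserve $L^1$ norms, so these errors contribute at most $\eta$ in total. \qed

\subsection{Proof of Theorem~\ref{thm:lock} (Noise Locks)}\label{sec:prooflock}

A \emph{channel pair} takes an input bit $b$ and returns an observation $Y$ together with a degraded observation $Y'$. We regard $Y'$ as part of $Y$. For a uniform input, define
\[
M=\E[b\mid Y],\quad M'=\E[b\mid Y'],\quad Q=\E M^2,\quad Q'=\E M'^2,\quad G=Q-Q'=\E(M-M')^2 .
\]
We call $G$ the \emph{gap}. Given $b=x$, the law of $Y$ has density $1+xM$ with respect to its law under a uniform input. The same holds for $Y'$ with $M'$.

A random map from one bit to $\ell$ bits turns a pair into a new pair, by sending the $\ell$ bits through independent copies of the old one. The main step is to multiply a small gap by a constant times $\sqrt\ell$. The constants $c_0,c_1,c_2>0$ and $\ell_0$ below are absolute.

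\begin{lemma}[A critical codebook]\label{lem:codebook}
Let $\ell\ge\ell_0$, and suppose that $|M'|\le1/2$. There are a power of two $K\le128\,(3/2)^\ell$ and words $x^1,\dots,x^{2K}\in\{\pm1\}^\ell$ with the following property. Give the first $K$ words the label $b_i=1$ and the others the label $b_i=-1$. Let $U$ be a uniform index, let $b=b_U$ and $X=x^U$, and let $Y'=(Y'_1,\dots,Y'_\ell)$ be the degraded observations of the bits of $X$. Then
\[
\E\|\Cov(b,X\mid Y')\|^2\ge c_1\sqrt\ell .
\]
\end{lemma}

\begin{proof}
We draw the words independently and uniformly and bound the average over codebooks. Then $X$ is uniform, the pairs $(X_j,Y'_j)$ are independent, and the other $2K-1$ words are uniform and independent of $(U,X,Y')$.

Put $L(x)=\prod_j(1+x_jM'_j)$. Its average over $x$ is $1$, and the law of $X$ given $Y'$ is $2^{-\ell}L(x)$. Given $Y'$ and the codebook, the posterior probability of the index $i$ is $\pi_i=L(x^i)/\sum_{i'}L(x^{i'})$.

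\textbf{Step 1: Choice of $K$.}
Define
\[
F=2^{-\ell}\sum_xL(x)\,\mathbf 1\{L(x)\le L(X)\}.
\]
This is the conditional distribution function of $L(X)$ given $Y'$, evaluated at $L(X)$. Hence $\Prob(F\ge1/2)\ge1/2$. Note also that $F\le L(X)\le(3/2)^\ell$.

The variable $\log_2L(X)$ is a sum of $\ell$ independent terms in $[-1,1]$. It lies within $2\sqrt\ell$ of its mean with probability at least $3/4$. By the pigeonhole principle, there is an integer $k\ge-1$ such that the event
\[
\mathcal A=\{F\ge1/2,\ 2^k\le L(X)<2^{k+1}\}
\]
has probability at least $1/(24\sqrt\ell)$. Set $K=2^{k+7}$.

\textbf{Step 2: The true word has intermediate posterior mass.}
Condition on $(U,X,Y')$ in $\mathcal A$. Let $T=\sum_{i\ne U}L(x^i)$. Markov's inequality gives $T\le16K\le2048L(X)$ with probability at least $7/8$.

Now keep only the terms of $T$ that are at most $L(X)$. Their sum has mean $\bar T=(2K-1)F\ge K/2$ and variance at most $L(X)\bar T$. By Chebyshev's inequality, $T\ge K/4\ge16L(X)$ except with probability $4L(X)/\bar T\le1/8$.

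By Hoeffding's inequality, $\langle x^i,X\rangle\le0.95\ell$ for all $i\ne U$, except with probability $2Ke^{-0.45\ell}$. Since $\log(3/2)<0.41$, this is at most $1/4$ for $\ell\ge\ell_0$. Altogether, the event
\[
\mathcal B=\Big\{\tfrac1{2049}\le\pi_U\le\tfrac1{17},\ \ \langle x^i,X\rangle\le0.95\ell\ \text{ for all }i\ne U\Big\}
\]
has unconditional probability at least $1/(48\sqrt\ell)$.

\textbf{Step 3: The covariance.}
Let $\bar x=\sum_i\pi_ix^i$ and $v_i=\pi_i\langle x^i-\bar x,X\rangle$, so that $\sum_iv_i=0$. The covariance vector for the given codebook is $V=\sum_i\pi_ib_i(x^i-\bar x)$, and
\[
b\,\langle V,X\rangle=v_U+\sum_{i\ne U}b\,b_i\,v_i .
\]
Permute the words other than $x^U$ uniformly among their positions. This preserves the joint law and leaves $\mathcal B$, $\bar x$ and $v_U$ unchanged. Each permuted word receives a label whose product with $b$ has mean $-1/(2K-1)$. So the average of $b\langle V,X\rangle$ over permutations is $v_U\big(1+\frac1{2K-1}\big)$.

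On $\mathcal B$ we have $v_U\ge0.05\,\pi_U(1-\pi_U)\ell\ge10^{-5}\ell$. Since $\|X\|^2=\ell$, Jensen's inequality gives $\E\|V\|^2\ge10^{-10}\ell\,\Prob(\mathcal B)\ge c_1\sqrt\ell$. Some codebook attains this bound.
\end{proof}

\begin{lemma}[Gap amplification]\label{lem:amplify}
Let $\ell\ge\ell_0$. If a channel pair has gap $G\le\ell^{-2}$, then some random map from one bit to $\ell$ bits, using $O(\ell)$ fair coins, produces a pair with gap at least $c_2\sqrt\ell\,G$.
\end{lemma}

\begin{proof}
First flip the input of the pair with probability $1/4$. This halves $M$ and $M'$ and divides the gap by $4$. It therefore suffices to treat pairs with $|M|,|M'|\le1/2$. Encode $b$ as a uniformly chosen word with label $b$ from the codebook of Lemma~\ref{lem:codebook}.

Let $\mathcal F_j$ be generated by $Y'_1,\dots,Y'_\ell$ and $Y_1,\dots,Y_j$. For a $\{\pm1\}$-valued function $f$ of $(b,X)$, write $d_j(f)=\E[f\mid\mathcal F_j]-\E[f\mid\mathcal F_{j-1}]$. The new gap is $\sum_j\E\,d_j(b)^2$.

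\textbf{Step 1: One increment.}
Fix $j$. Let $\mathcal G$ be generated by $(Y_i)_{i<j}$ and $(Y'_i)_{i>j}$. Then $\mathcal F_{j-1}$ adds $Y'_j$ to $\mathcal G$, and $\mathcal F_j$ adds $Y_j$. Put $\alpha=\E[X_j\mid\mathcal G]$ and $\chi=\Cov(f,X_j\mid\mathcal G)$.

Given $X_j$, the observation $Y_j$ is independent of $(f,\mathcal G)$. By Bayes' rule, an observation with likelihood $1+uX_j$ adds $\chi u/(1+\alpha u)$ to the conditional mean of $f$. It also changes the covariance to $\chi(1-u^2)/(1+\alpha u)^2$. Taking $u=M_j$ and $u=M'_j$, we obtain
\[
d_j(f)=\frac{\chi\,(M_j-M'_j)}{(1+\alpha M_j)(1+\alpha M'_j)},
\qquad
|\Cov(f,X_j\mid\mathcal F_{j-1})|\le3|\chi| .
\]
Given $\mathcal G$, the law of $Y_j$ has density $1+\alpha M_j$ with respect to its law under a uniform input. The factors $1+\alpha M_j$ and $1+\alpha M'_j$ lie in $[1/2,3/2]$. Hence $\frac8{27}\chi^2G\le\E[d_j(f)^2\mid\mathcal G]\le8\chi^2G$, and so
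\begin{equation}\label{eq:increment}
\frac G{31}\,\E\Cov(f,X_j\mid\mathcal F_{j-1})^2\le\E\,d_j(f)^2\le8G .
\end{equation}

\textbf{Step 2: Summation.}
By the upper bound in \eqref{eq:increment}, the $L^2$ distance between $\E[f\mid\mathcal F_{j-1}]$ and $\E[f\mid\mathcal F_0]$ is at most $\sqrt{8\ell G}$. Apply this to $f=b$, $f=X_j$ and $f=bX_j$. It follows that $\Cov(b,X_j\mid\mathcal F_{j-1})$ is within $3\sqrt{8\ell G}$ of $\Cov(b,X_j\mid\mathcal F_0)$ in $L^2$. The lower bound in \eqref{eq:increment} and Lemma~\ref{lem:codebook} now give
\[
\sum_j\E\,d_j(b)^2\ge\frac G{31}\Big(\frac12\E\|\Cov(b,X\mid\mathcal F_0)\|^2-72\ell^2G\Big)
\ge\frac G{31}\Big(\frac{c_1}2\sqrt\ell-72\Big).
\]
This proves the lemma after enlarging $\ell_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
\textbf{Step 1: From gap $w$ to a constant gap.}
Start with the observation $e^wb+Z$, which can be degraded to $b+Z$ by rescaling and adding noise. The derivative of $\E(\E[b\mid\sqrt t\,b+Z])^2$ in $t$ is $\E\Var(b\mid\sqrt t\,b+Z)^2$ \citep{gwsv}. This is bounded below on $[1,e]$, so the initial gap is at least $c_0w$.

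Fix $\ell\ge\ell_0$ with $c_2\sqrt\ell\ge\ell^{1/(2+\gamma)}$. Apply Lemma~\ref{lem:amplify} until the gap exceeds $g:=\ell^{-2}$. After $h$ rounds the length is $\ell^h$ and the gap is at least $c_0w\,\ell^{h/(2+\gamma)}$. A gap is at most $1$, so we stop at length at most $(c_0w)^{-2-\gamma}$. The resulting pair has $Q\ge g$ and $Q'/Q\le1-g$.

\textbf{Step 2: From a constant gap to a lock.}
We use two operations. \emph{Sharing} encodes $b$ as $k$ uniform bits with product $b$. Posterior means multiply, so $Q$ becomes $Q^k$. \emph{Repetition} sends $r$ copies of $b$. It raises the Bhattacharyya coefficient $\beta=\E\sqrt{1-M^2}$ to the power $r$. We always have $1-Q\le\beta\le1-Q/2$.

Apply sharing with $k=\lceil g^{-1}\log(32n)\rceil$, so that $(Q'/Q)^k\le1/(32n)$. Then apply repetition with $r=\lceil4nQ^{-k}\rceil\le8nQ^{-k}$. The new values $Q_1,Q'_1$ satisfy
\[
1-Q_1\le(1-Q^k/2)^r\le e^{-2n},
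\qquad
Q'_1\le2\big(1-(1-Q'^k)^r\big)\le2rQ'^k\le1/2 .
\]
A last sharing into $n$ bits gives the values $Q_1^n\ge1-ne^{-2n}\ge1-2^{-n}$ and $(Q'_1)^n\le2^{-n}$. These three operations multiply the length by $nrk\le8n^2kg^{-k}$. This is polynomial in $n$, with a degree that depends only on $\gamma$.

\textbf{Step 3: Computation.}
The word $X$ is generated down a tree with $m$ leaves and $O(m)$ nodes. The sum $\sum_xP_b(x)\prod_if_i(x_i)$ is computed from the leaves upward, keeping two numbers per node, one for each value of its bit. A node from Lemma~\ref{lem:amplify} needs a sum over $2^\ell=O(1)$ words. A repetition node needs two products. A sharing node needs one pass over its children, keeping track of the running product of their bits.
\end{proof}

\subsection{Locked Sources}\label{sec:sources}

Fix $\gamma\in(0,1/2)$ and $w\in[d^{-1/2},1/2]$. With $C$ from Theorem~\ref{thm:lock}, set $n=2\lceil d^{\gamma/(8C)}\rceil$. For large $d$ we then have
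\begin{equation}\label{eq:params}
n\le d^\gamma,\qquad m\le d^{3\gamma/4}w^{-2}.
\end{equation}
Let $N\ge4n$ satisfy $(n+N)m<d$, and let $\Gamma:\{\pm1\}^n\to\{\pm1\}^N$ be a generator. Since $n$ and $d$ are polynomially related, $\Gamma$ is secure against circuits of size $\poly$.

Choose $n+N$ disjoint blocks of $m$ coordinates. Draw a uniform seed $a$ and set $\mathbf b=(a,\Gamma(a))$. Fill block $i$ with an independent sample from $P_{b_i}$, and set the remaining coordinates to zero. Call the resulting vector $X$. Its first $n$ blocks are \emph{seed blocks}, and the others are \emph{output blocks}.

Let $\Theta$ be a diagonal matrix whose entries, called \emph{amplitudes}, lie between two positive constants. We write $\mu^\Theta$ for the law of $\Theta X$. Its \emph{twin} $\bar\mu^\Theta$ is defined in the same way, but with $\mathbf b$ uniform on $\{\pm1\}^{n+N}$.

At noise variance $\tau$, a block is \emph{closed} if all its amplitudes are at most $\sqrt\tau$. It is \emph{open} if all are at least $e^w\sqrt\tau$. Let $Y^{(i)}$ be its noisy observation, and let $M$ be the posterior mean of its bit under a uniform prior. Adding noise can only decrease $\E M^2$, so Theorem~\ref{thm:lock} has the following consequences.
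\begin{itemize}[leftmargin=*]
\item For a closed block, the two conditional laws of $Y^{(i)}$ are at total variation distance $\E|M|\le2^{-n/2}$. Each has $\chi^2$-divergence $\E M^2$ from their average. Hence $I(b_i;Y^{(i)})\le2^{-n}$ for any law of $b_i$.
\item For an open block, the maximum-likelihood decoder is efficient, and it errs with probability at most $1-\E|M|\le2^{-n}$ on either input. For uniform $b_i$, we have $H(b_i\mid Y^{(i)})\le\E\sqrt{1-M^2}\le2^{-n/2}$.
\end{itemize}

\begin{lemma}[The seed opens first]\label{lem:easy}
If the seed amplitudes are at least $e^w$ and the output amplitudes are at most $1$, then $\mu^\Theta$ is diffusible.
\end{lemma}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:dens}.

For $\tau\ge1$ the output blocks are closed. Thus $\mu^\Theta_\tau$ is within $N2^{-n/2}$ of $\bar\mu^\Theta_\tau$ in total variation. The density of the twin is a product over blocks, and Theorem~\ref{thm:lock} computes each factor.

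For $\tau\le1$ the seed blocks are open. Decode them to $\hat a(y)$, and set $q(y)=2^{-n}p_\tau(y\mid a=\hat a(y))$. Once $\Gamma(\hat a)$ has been evaluated, this is again a computable product over blocks. It is one term of the sum $p_\tau(y)=\sum_a2^{-n}p_\tau(y\mid a)$, so $\|p_\tau-q\|_{L^1}=\Prob(\hat a\ne a)\le n2^{-n}$.
\end{proof}

\begin{lemma}[The seed opens last]\label{lem:hard}
Suppose that, for some $\theta$, the seed amplitudes are at most $\theta$ and the output amplitudes are at least $e^w\theta$. Write $\nu=\mu^\Theta$, $\bar\nu=\bar\mu^\Theta$ and $\tau_0=\theta^2$. Then $\nu_{\tau_0}$ and $\bar\nu_{\tau_0}$ are indistinguishable, and $\nu$ has irreducible loss at least $N/2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Indistinguishability.}
At $\tau_0$ the seed blocks are closed. Filling them from fresh uniform bits changes $\nu_{\tau_0}$ by at most $n2^{-n/2}$ in total variation. After this change, the observation can be sampled efficiently from $\Gamma(a)$ alone. The same sampler applied to a uniform string produces $\bar\nu_{\tau_0}$.

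\textbf{Step 2: The FI gap bounds the score error.}
Let $\tau_0(1+d^{-2})\le\tau\le d^2$, and let $\hat s$ be a clipped polynomial-size network. Write $Y=Y_0+\sqrt{\tau-\tau_0}\,Z$ with $Y_0\sim\nu_{\tau_0}$. The score of $\nu_\tau$ is $s_\tau(Y)=-\E[Z\mid Y]/\sqrt{\tau-\tau_0}$. Hence
\[
\E_\nu\|\hat s(Y)-s_\tau(Y)\|^2=\FI(\nu_\tau)+\E_\nu\Phi,
\qquad
\Phi=\|\hat s(Y)\|^2+\frac{2\langle\hat s(Y),Z\rangle}{\sqrt{\tau-\tau_0}} .
\]
The same identity holds for $\bar\nu$ and its score $\bar s_\tau$.

The statistic $\Phi$ is efficiently computable from $(Y_0,Z)$. Because $\hat s$ is clipped, truncating $\Phi$ at a polynomial level changes its mean negligibly. Step~1 then gives $|\E_\nu\Phi-\E_{\bar\nu}\Phi|\le\negl$. This bound is uniform over $\tau$ and over networks of a given polynomial size, since a distinguishing circuit may use the worst choice for each $d$. We conclude that
\begin{equation}\label{eq:twin}
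\E_\nu\|\hat s-s_\tau\|^2=\E_{\bar\nu}\|\hat s-\bar s_\tau\|^2+\FI(\nu_\tau)-\FI(\bar\nu_\tau)\pm\negl .
\end{equation}
Drop the first term on the right and integrate over $\tau$. Here $R^2=O(d)$ and $|\FI(\nu_\tau)-\FI(\bar\nu_\tau)|\le\min(d/\tau,R^2/\tau^2)$, so the omitted parts of $[\tau_0,\infty)$ contribute $O(1/d)$. By \eqref{eq:immse}, for every $S\le\poly$,
\[
\frac12\int_{d^{-2}}^{d^2}e_S(\nu,\tau)\,d\tau\ge J(\bar\nu,\tau_0)-J(\nu,\tau_0)-o(1).
\]

\textbf{Step 3: The information gap.}
The blocks are independent given $\mathbf b$. For either law, the chain rule therefore gives
\begin{equation}\label{eq:chain}
J=I(\mathbf b;Y)+\sum_i\sum_{x=\pm1}\Prob(b_i=x)\,I(X^{(i)};Y^{(i)}\mid b_i=x).
\end{equation}
Each conditional information is at most $m\log2$ and is the same under both laws. Each bit of $\Gamma(a)$ has negligible bias. So the double sums for $\nu$ and $\bar\nu$ differ negligibly.

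Under $\nu$, we have $I(\mathbf b;Y)\le H(\mathbf b)=n\log2$. Under $\bar\nu$, the bits are independent and the output blocks are open, so $I(\mathbf b;Y)\ge N(\log2-2^{-n/2})$. The loss is thus at least $(N-n)\log2-o(1)\ge N/2$.
\end{proof}

\begin{remark}[What training finds]
By \eqref{eq:twin}, in the stated noise range the score-matching objectives of $\nu$ and $\bar\nu$ differ, up to negligible error, by an amount that does not depend on the efficient network. Optimal training on $\nu$ therefore learns the score of the twin.
\end{remark}

\begin{remark}[Need for an assumption]
If $\mathsf{NP}\subseteq\mathsf{P/poly}$, approximate counting \citep{stockmeyer} evaluates the smoothed density of every efficiently samplable law to inverse-polynomial relative error. Lemma~\ref{lem:dens} would then make all such laws diffusible. An unconditional version of Lemma~\ref{lem:hard} would thus imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
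\end{remark}

\subsection{Proof of Theorem~\ref{thm:rigidity} (Rigidity) and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
After rotating both spaces, we may assume $A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Write $\Delta=\Delta(A)$.

\textbf{Step 1: Two groups of singular values.}
For $j\le d/2$, let $g_j=\log(\sigma_j/\sigma_{d+1-j})\le2\log\kappa$. Taking $\lambda$ to be a median singular value in the definition of $\Delta$ gives
\[
\Delta\le\sum_{j\le d/2}g_j^2\le(1+\log d)\max_j\,jg_j^2 .
\]
Fix a maximizing $j$, and put $w=\min(g_j,1)/2$. Then $jw^2\ge c_\kappa\Delta/\log d$. In particular, $w\ge d^{-1/2}$. By \eqref{eq:params}, the number $N=\lfloor j/m\rfloor$ satisfies
\[
N\ge4\Delta d^{-\gamma}\ge4d^\gamma\ge4n .
\]

\textbf{Step 2: The linear encoder.}
Place the output blocks among the first $j$ coordinates, with amplitude $1$. Place the seed blocks among the last $j$ coordinates, with amplitude $e^w$. By Lemma~\ref{lem:easy}, $\mu^\Theta$ is diffusible.

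Its image is $A_\#\mu^\Theta=\mu^{A\Theta}$. There the seed amplitudes are at most $\theta=e^w\sigma_{d+1-j}$, and the output amplitudes are at least $\sigma_j\ge e^w\theta$. By Lemma~\ref{lem:hard}, the image has irreducible loss at least $2\Delta d^{-\gamma}$, accumulated over $\tau\in[d^{-2},d^2]$.

\textbf{Step 3: The nonlinear encoder.}
Let $V\sim\mu^\Theta$, so that $\|V\|\le2\sqrt d$. Let $\mu$ be the law of $x_0+\rho V$ for a small $\rho=1/\poly$. This law is diffusible. Up to a translation and a dilation, $E_\#\mu$ is the law of
\[
V'=\rho^{-1}\big(E(x_0+\rho V)-E(x_0)\big).
\]
Taylor's theorem gives $\|V'-AV\|\le\eta:=2\rho d\sup\|D^2E\|_{\rm op}$.

Let $B_R$ contain both $V'$ and $AV$. For every denoiser $\hat D$ with values in $B_R$, conditioning on $V$ gives
\[
\Big|\E\|\hat D(V'+\sqrt\tau Z)-V'\|^2-\E\|\hat D(AV+\sqrt\tau Z)-AV\|^2\Big|\le4R\eta+4R^2\eta/\sqrt\tau .
\]
The same bound then holds for the two minimum mean squared errors. The score error of $\hat D$ is its excess mean squared error divided by $\tau^2$. So for a small enough $\rho$, which does not depend on the network size, the losses of clipped networks on the two laws over $[d^{-2},d^2]$ differ by at most $1$. Hence $E_\#\mu$ has irreducible loss at least $\Delta d^{-\gamma}$.
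\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $\|A^\top A-I\|_{\rm op}\le\delta\le1/2$, then $|\log\sigma_i|\le\delta$ and $\Delta(A)\le d\delta^2$. The first claim follows from Theorem~\ref{thm:invariance}. For the second, let $\lfloor d/2\rfloor$ diagonal entries equal $e^{\delta/4}$ and let the others equal $e^{-\delta/4}$. Then $\Delta(A)=\Theta(d\delta^2)$, and Theorem~\ref{thm:rigidity} applies with $\gamma/2$ in place of $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inverse}]
Use the prior $\mu^\Theta$ from Step~2 above, with $\tau=\theta^2$. The seed can be decoded efficiently from a clean sample, by adding noise of variance $1$ and decoding the open seed blocks. The output bits can be decoded efficiently from the observation. For a true pair of sample and observation, $\Gamma$ maps the first decoded string to the second with probability $1-\negl$.

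Suppose that a sampler with average error at most $0.99$ exists. Given an observation, run the sampler and perform this check. The test accepts $\mu^{A\Theta}_\tau$ with probability at least $0.01-\negl$. It accepts the twin with probability at most $2^{n-N}+\negl$, because a uniform string is unlikely to lie in the range of $\Gamma$. This contradicts Lemma~\ref{lem:hard}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fisher} (Matching Fisher Curves)}\label{sec:prooffisher}

\textbf{Step 1: Construction.}
Take $w=\delta/8$ and $N=\lfloor d/(2m)\rfloor$. By \eqref{eq:params}, $N\ge4\delta^2d^{1-\gamma}\ge4n$. Use a generator $\Gamma(a)=(\Gamma_1(a),\Gamma_2(a))$ in which $\Gamma_1$ is a bijection of $\{\pm1\}^n$. Define $\mu$ and $\nu$ by the amplitudes
\[
\begin{array}{c|ccc}
 & a & \Gamma_2(a) & \Gamma_1(a)\\ \hline
\mu & e^{w} & 1 & e^{-w}\\
\nu & e^{-w} & 1 & e^{w}
\end{array}
\]
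Then $\nu=A_\#\mu$, where $A$ is diagonal with $nm$ entries $e^{-2w}$, $nm$ entries $e^{2w}$, and all other entries $1$. Thus $\det A=1$ and $\|A^\top A-I\|_{\rm op}=e^{\delta/2}-1\le\delta$. By Lemma~\ref{lem:easy}, $\mu$ is diffusible. By Lemma~\ref{lem:hard} with $\theta=e^{-w}$, the law $\nu$ has the claimed irreducible loss.

\textbf{Step 2: The mutual informations agree.}
Fix any $\tau>0$ and use \eqref{eq:chain}. The bits of $a$ and of $\Gamma_1(a)$ are exactly uniform, and $A$ exchanges their amplitudes. The double sum is therefore the same for $\mu$ and $\nu$.

Under either law, let $u$ be the string stored at amplitude $e^w$. Let $Y_1$ be the observation of its blocks, and let $Y_2$ be the rest of the observation. The string $u$ is uniform and determines $\mathbf b$. Hence
\[
I(\mathbf b;Y)=I(u;Y_1)+I(u;Y_2\mid Y_1),
\]
and the first term is the same under both laws.

If $\tau\le1$, the blocks of $u$ are open, so the second term is at most $H(u\mid Y_1)\le n2^{-n/2}$. If $\tau\ge1$, the other $N$ blocks are closed. Since the blocks are independent given $\mathbf b$, the second term is then at most $I(\mathbf b;Y_2)\le N2^{-n}$. Consequently, the function $f(t)=J(\mu,e^t)-J(\nu,e^t)$ satisfies $\|f\|_\infty\le d\,2^{-n/2}$ on $\R$.

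\textbf{Step 3: Their derivatives agree.}
With $\tau=e^t$, equation \eqref{eq:immse} gives
\[
2f'(t)=\tau\big(\FI(\mu_\tau)-\FI(\nu_\tau)\big),
\qquad
2\big(f'(t)-f''(t)\big)=\tau^2\big(\FIR(\mu_\tau)-\FIR(\nu_\tau)\big).
\]
We claim that $\|f'''\|_\infty=O(d^3)$. Both smoothed laws are finite Gaussian mixtures, so we may differentiate $\FI=\int\|\nabla p_\tau\|^2/p_\tau$ under the integral sign, using $\partial_\tau p_\tau=\frac12\sum_i\partial_i^2p_\tau$. For $j\le2$, the $j$-th derivative is a combination of $O(d^{j+1})$ terms $\E\prod_l(\partial^{\alpha_l}p_\tau/p_\tau)(Y)$, with bounded coefficients and $\sum_l|\alpha_l|=2j+2$. Moreover,
\[
(\partial^\alpha p_\tau/p_\tau)(Y)=(-1)^{|\alpha|}\tau^{-|\alpha|/2}\,\E[\mathrm{He}_\alpha(Z)\mid Y],
\]
where $\mathrm{He}_\alpha$ is a Hermite polynomial. By the inequalities of H\"older and Jensen, each term is $O(\tau^{-j-1})$. This proves the claim.

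The Landau--Kolmogorov inequality states that $\|f^{(j)}\|_\infty\le C\|f\|_\infty^{1-j/3}\|f'''\|_\infty^{j/3}$ on $\R$ for $j=1,2$. It follows that $f'$ and $f''$ are bounded by $\poly\cdot2^{-n/6}$. This controls the first two terms in the theorem.

Finally, $\nu$ has a coordinate that is identically zero. After smoothing, this coordinate contributes $1/\tau^2$ to the FIR, and the others contribute a nonnegative amount. Thus $\tau^2\FIR(\nu_\tau)\ge1$, and the third term is at most the second. Since $n\ge d^{\gamma/(8C)}$, the theorem follows. \qed

\end{document}
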